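# Exact Accuracy of Local Bandwidth Selection in Line Transect Sampling When the Shape of the Shoulder Is Unknown

Claude

*Autonomous unpublished manuscript*

SUMMARY

Gerard and Schucany (1999) proposed a local bandwidth for kernel estimation of the density $f$ of sighting distances on the transect line. Their error bound assumes that $f'(0)=0$ and that $f''$ is Hölder continuous. We consider $n$ independent distances with $f(x)=\theta-cx^a+O(x^{a+\gamma})$ near zero, where $\theta>0$, $c\ne0$, and both positive exponents and the size of the remainder are unknown. One selector estimates the asymptotically optimal bandwidth with relative error, in probability, at most an explicit constant times $(\log\log n/n)^{\gamma/(2a+2\gamma+1)}\log n$. No selector has a smaller worst-case constant, except on a Lebesgue null set of pairs $(a,\gamma)$. The factor $\log n$ can be removed at any countable set of exponents $a$ chosen in advance, but not at an uncountable set. A version that favors $a=2$ matches or improves the earlier bound and remains consistent for every other $a$. All results are asymptotic.

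key words: adaptation, detection function, exact constant, minimax, shoulder condition

## 1. Introduction

Line transect surveys estimate the abundance of a population from the perpendicular distances at which its members are sighted (Buckland et al. 1993). If $n$ objects are seen from a line of length $L$, population density is estimated by $\hat D=n\hat f(0)/(2L)$, where $f$ is the probability density of the distances. A kernel estimate of $f(0)$ (Chen 1996) needs a bandwidth. The best bandwidth depends on how detectability falls off near the line, that is, on the shoulder of $f$.

One approach assumes a quadratic shoulder and estimates its curvature. Plug-in rules of this kind go back to Woodroofe (1970), and their accuracy was studied by Hall (1993) and Hazelton (1999). For line transects, Gerard and Schucany (1999, Theorem 1) estimate the squared bias coefficient $B$ from pilot bandwidths of order $n^{-\rho}$. When $f'(0)=0$ and $f''$ is Hölder continuous of order $\gamma$, they obtain

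$$\hat B=B+O(n^{-\rho\gamma})+O_p\big(n^{-(1-5\rho)/2}\big).\tag{1.1}$$

The best $\rho$ depends on $\gamma$. Moreover, the shoulder is not quadratic for two of the three detection functions in their simulation study, and there the selected bandwidth has the wrong order (Section 5).

Another approach estimates the order of the bias, as in Kotlyarova, Schafgans and Zinde-Walsh (2011), or a power-law bound for it, as in Schennach (2020). We know of no published work that determines how accurately a local bandwidth can be chosen when this order is unknown. For a global bandwidth and a smooth density, the best constant was found by Fan and Marron (1992).

The closest mathematical results concern the tail index of a distribution. Hall and Welsh (1984) found the best rates for a known second-order parameter, including an extra logarithm for the scale constant, and Drees (2001) sharpened their bounds. Carpentier and Kim (2015) showed that an unknown second-order parameter costs a power of $\log\log n$, with different constants in their upper and lower bounds. Armstrong (2015) found the same cost in testing at a point. Exact adaptive constants are available for linear functionals under moment losses (Lepski and Spokoiny 1997, Klemelä and Tsybakov 2001, Butucea 2001). Our target is nonlinear, and its error is measured in probability.

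Section 2 describes the model. In Section 3 we construct a selector that requires neither the shape of the shoulder nor the smoothness of the remainder, and compare it with (1.1). Section 4 gives the matching lower bounds, and Section 5 treats exponential power detection functions. Formal statements and proofs are in the Appendix.

## 2. Kernel Estimation with an Unknown Shoulder

We condition on $n$ and take $x_1,\ldots,x_n$ to be independent with density $f$ on $[0,\infty)$. Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. The estimator of $f(0)$ is

$$\hat f(0;h)=\frac2{nh}\sum_{i=1}^nK\Big(\frac{x_i}h\Big).$$

Fix $M\ge2$. For $a,\gamma,H>0$, let $\mathcal F(a,\gamma,H)$ be the set of densities for which

$$|f(x)-\theta+cx^a|\le Hx^{a+\gamma},\qquad 0\le x\le 1/M,\tag{2.1}$$

with $\theta$ and $|c|$ in $[1/M,M]$. Write $\mathcal F^\downarrow(a,\gamma,H)$ for its nonincreasing members. Our selectors use none of $a,\gamma,H,M$. A density that satisfies the conditions for (1.1), with $f(0)>0$ and $f''(0)\ne0$, satisfies (2.1) with $a=2$ and $c=-f''(0)/2$ for suitable $H$ and $M$.

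Put $k_a=\int_0^1u^aK(u)\,du$ and $Q=\int_0^1K^2(u)\,du$. Under (2.1) the asymptotic mean squared error is $4c^2k_a^2h^{2a}+4\theta Q/(nh)$. By a *curve* we mean a function $p(x)=\theta_p-c_px^{a_p}$ with $\theta_p,a_p>0$ and $c_p\neq0$. For a curve define

$$h(p)=\left[\frac{\theta_pQ}{2a_pk_{a_p}^2c_p^2\,n}\right]^{1/(2a_p+1)}.\tag{2.2}$$

The asymptotic mean squared error is minimized by $h_f=h(p_f)$, where $p_f(x)=\theta-cx^a$. For $a=2$ this is the target of Gerard and Schucany, with $B=4k_2^2c^2$. We measure the error of a selector $\tilde h$ by $|\log(\tilde h/h_f)|$, which is equivalent to its relative error when either tends to zero.

Write

$$s=a+\gamma,\qquad \xi=\frac{\gamma}{2s+1},\qquad \ell=\log\log n,$$

and let

$$J=\min_{b_0,b_1}\int_0^\infty\big(|b_0+b_1x^a+x^a\log x|-x^s\big)_+^2\,dx .$$

The integral is a finite convex function of $(b_0,b_1)$ that tends to infinity with $|b_0|+|b_1|$. Its integrand is always positive near zero, so $0<J<\infty$. The exact accuracy turns out to be

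$$R_n(f)=\frac{4\xi H^{1-2\xi}}{(2a+1)^2|c|}\left(\frac{2\theta\ell}{Jn}\right)^{\xi}\log n.\tag{2.3}$$

## 3. Local Bandwidth Selection

We look for the widest window on which some curve fits the data, as in Spokoiny (1998). We then retreat to a narrower window to estimate the curve, an idea related to the sharp procedure of Lepski and Spokoiny (1997).

Let $m$ be the smallest power of two that is at least $\max(4,\log\ell)$. Let $\mathcal G$ be the set of integer powers of two in $[(\log n)/n,\,1/\log n]$. For $w>0$, divide $[0,w]$ into $m$ equal bins. Let $\hat f_w$ be the histogram on these bins, with heights $m/(nw)$ times the counts. Let $\Pi_w$ replace a function by its bin averages, and let $\|\cdot\|_w$ be the norm of $L_2[0,w]$. Define

$$\Delta_w(p)=\|\hat f_w-\Pi_wp\|_w,\qquad \tau=\Big(1+\frac6m\Big)\Big(\frac{2\tilde\theta\ell}n\Big)^{1/2},$$

where $\tilde\theta=n^{-1/2}\#\{i:x_i\le n^{-1/2}\}$.

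Let $\mathcal P$ be the compact set of curves with $\theta_p,|c_p|,a_p\in[1/n,n]$. The curves that fit up to width $w$ form the set

$$S(w)=\{p\in\mathcal P:\ \Delta_{w'}(p)\le\tau\text{ for all }w'\in\mathcal G\text{ with }w'\le w\},$$

which shrinks as $w$ grows. The selector has three steps.

1. Find the largest $\hat g\in\mathcal G$ for which $S(\hat g)$ is not empty.
2. Find $\tilde p\in\mathcal P$ that minimizes $\Delta_{\hat g/m^5}(p)$.
3. Find $\hat p\in S(\hat g/m^3)$ that minimizes $|\log h(p)-\log h(\tilde p)|$, and set $\hat h=h(\hat p)$.

Ties are broken lexicographically. If $\hat g$ does not exist, take $\hat p(x)=1-x$. For every $a,\gamma,H$, with probability tending to one uniformly over $\mathcal F(a,\gamma,H)$,

$$|\log(\hat h/h_f)|\le\{1+o(1)\}R_n(f).\tag{3.1}$$

This is Theorem 1 in the Appendix.

The factor $\log n$ arises because an estimated power law must be extrapolated from the pilot window down to $h_f$. A pretest of Hodges type (Le Cam 1953) removes it at exponents named in advance. Let $\mathcal A=\{a_1,a_2,\ldots\}$ be a finite or countable set of positive numbers. Define

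$$T_y(\phi)=\frac1y\Big(\int_0^{y/2}\phi-\int_{y/2}^y\phi\Big),\qquad \nu(a)=\frac{1-2^{-a}}{a+1},$$

so that $T_y(p)=c_p\,\nu(a_p)\,y^{a_p}$ for every curve.

If no $j\le m$ has $|a_{\hat p}-a_j|\le1/\log n$, set $\hat h_{\mathcal A}=\hat h$. Otherwise let $\alpha$ be the first such $a_j$, and put $\hat c(w)=T_w(\hat f_w)/\{\nu(\alpha)w^\alpha\}$. Following Lepski (1990), let $\hat w$ be the largest $w\in\mathcal G$ such that

$$|\hat c(w)-\hat c(w')|\le\frac{4\tau}{\nu(\alpha)(w')^{\alpha+1/2}}\quad\text{for all }w'\in\mathcal G,\ w'\le w.\tag{3.2}$$

Then $\hat h_{\mathcal A}$ is (2.2) evaluated at $\theta_{\hat p}-\hat c(\hat w)x^\alpha$, or $\hat h$ if $\hat c(\hat w)=0$. At every $a\in\mathcal A$ its error is $O_p\{(\ell/n)^\xi\}$.

For comparison with (1.1), take $\mathcal A=\{2\}$, fix $\rho\in(0,1/5)$, and allow only $w\le n^{-\rho}$ in (3.2). When $a=2$, both the bandwidth error and the error of $4k_2^2\hat c(\hat w)^2$ as an estimate of $B$ are

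$$O_p\big(n^{-(1-5\rho)/2}\big)\ \text{ if }\rho(2\gamma+5)\ge1,\qquad O_p\big\{(\ell/n)^{\gamma/(2\gamma+5)}\big\}\ \text{ if }\rho(2\gamma+5)<1.\tag{3.3}$$

The first bound equals the order of (1.1), and the second is smaller than (1.1) by a power of $n$. For every $a\ne2$ the same selector satisfies (3.1). These facts are proved in Theorem 2.

## 4. Limits for Arbitrary Selectors

The constant in (3.1) cannot be lowered. Given any selector, almost every pair $(a,\gamma)$ has the following property for all $H$ and all $\varepsilon\in(0,1)$. Along a sequence of sample sizes there are densities in $\mathcal F^\downarrow(a,\gamma,H)$ at which the error exceeds $(1-\varepsilon)R_n(f)$ with probability tending to one (Theorem 3). Some exceptional set is unavoidable, as $\hat h_{\mathcal A}$ shows.

The exponents at which $\log n$ can be avoided are also characterized. For any selector, only countably many $a$ admit an error $o_p(n^{-\xi}\log n)$ uniformly over $\mathcal F^\downarrow(a,\gamma,H)$, even if $\gamma$ and $H$ may depend on $a$ (Theorem 4). By Theorem 2, this error is attainable on any countable set.

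Both lower bounds use only nonincreasing densities. Knowing that detectability decreases with distance therefore does not improve them.

## 5. Application to Exponential Power Detection Functions

Gerard and Schucany simulated densities proportional to $\exp\{-(x/\sigma)^a\}$ near zero, with $a=1.5$, $2$ and $2.5$. These satisfy (2.1) with $c=\theta\sigma^{-a}$, $\gamma=a$ and $H=\theta\sigma^{-2a}/2$.

Their curvature estimate uses $K_4(u)=\frac{105}{16}(-1+6u^2-5u^4)$, for which

$$\int_0^1u^aK_4(u)\,du=\frac{105a}{2(a+1)(a+3)(a+5)}.$$

With pilot bandwidths of order $n^{-1/7}$, that estimate has mean of exact order $n^{-(a-2)/7}$ and standard deviation $O(n^{-1/7})$. For $a<3$, their $\hat B$ is therefore of order $n^{-2(a-2)/7}$ in probability, and their bandwidth is of order $(n\hat B)^{-1/5}$. Table 1 gives the resulting comparison.

Table 1. Orders of bandwidths and errors. The last column uses $\mathcal A=\{2\}$ with no restriction on $w$.

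| $a$ | $h_f$ | Earlier bandwidth | Its ratio to $h_f$ | Error bound for $\hat h_{\mathcal A}$ |
|---|---|---|---|---|
| 1.5 | $n^{-1/4}$ | $n^{-8/35}$ | tends to $\infty$ | $(\ell/n)^{3/14}\log n$ |
| 2 | $n^{-1/5}$ | $n^{-1/5}$ | $1+O_p(n^{-1/7})$ | $(\ell/n)^{2/9}$ |
| 2.5 | $n^{-1/6}$ | $n^{-6/35}$ | tends to $0$ | $(\ell/n)^{5/22}\log n$ |

The accuracy of the bandwidth carries over to the estimate of $f(0)$, and hence to $\hat D$. For each $f$ satisfying (2.1),

$$(nh_f)^{1/2}\{\hat f(0;\hat h)-\hat f(0;h_f)\}\to0\quad\text{in probability}.$$

The argument is that of Krieger and Pickands (1981). For $\lambda\in[1/2,2]$, center the process $(nh_f)^{1/2}\hat f(0;\lambda h_f)$ at its mean. Since $K$ is Lipschitz, its increments have variance $O\{(\lambda-\lambda')^2\}$, so it is equicontinuous in probability by Kolmogorov's criterion. The scaled bias converges uniformly to a multiple of $\lambda^a$. It remains to substitute $\lambda=\hat h/h_f$, which tends to one in probability.

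## 6. Summary and Discussion

A local bandwidth can be selected with the accuracy (2.3) without knowing the exponent of the shoulder or anything about the remainder in (2.1). That accuracy is exact, including its constant, for almost every $(a,\gamma)$. The quadratic shoulder can be favored so that (1.1) is matched or improved, with no change to the guarantee at any other exponent.

The selector is a theoretical benchmark. The number $m$ grows extremely slowly, and we make no claim about performance at the sample sizes of actual surveys. The target is the minimizer of the asymptotic mean squared error. Shoulders that are flatter than every power, such as that of the hazard-rate model, are not covered.

## Appendix

Throughout, $n\to\infty$. Put

$$\delta=(2\theta\ell/n)^{1/2},\qquad t=(\delta/H)^{2/(2s+1)},\qquad e_n=Ht^\gamma=\delta t^{-a-1/2},\qquad\kappa=J^{-\xi}.$$

Then $Ht^{s+1/2}=\delta$ and $R_n(f)=4\xi\kappa e_n\log n/\{(2a+1)^2|c|\}$. By (2.1), for $w\le1/M$,

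$$\|\Pi_w(f-p_f)\|_w\le Hw^{s+1/2}=\delta(w/t)^{s+1/2}.\tag{A.1}$$

For $\beta=(\beta_0,\beta_1,\beta_2)$ write

$$q_\beta(x)=\beta_0+\beta_1x^a+\beta_2x^a\log x,\qquad I(\beta)=\int_0^\infty(|q_\beta(x)|-x^s)_+^2\,dx.$$

For $\beta_2\ne0$, the substitution $x=|\beta_2|^{1/\gamma}y$ gives

$$\min_{\beta_0,\beta_1}I(\beta)=|\beta_2|^{1/\xi}J=(|\beta_2|/\kappa)^{1/\xi}.\tag{A.2}$$

In the lemmas and in Theorems 1 and 2, $a,\gamma,H$ are fixed. Order terms there are uniform over $f\in\mathcal F(a,\gamma,H)$ and over samples in the event $E$ of Lemma 2.

**Lemma 1**

Let $w=tn^{o(1)}$ and $\eta\to0$. Let $p$ be a curve, and put $u=c_pw^{a_p-a}$.

(i) If $\|\Pi_w(p-p_f)\|_w\le\eta w^{a+1/2}$, then

$$|a_p-a|+|u-c|+w^{-a}|\theta_p-\theta|=O(\eta).\tag{A.3}$$

(ii) If (A.3) holds, then

$$\log\frac{h(p)}{h_f}=\frac{4\xi}{(2a+1)^2}(a_p-a)\log n+o(\eta\log n).$$

Proof:

Let $y\in\{w,w/2\}$. Since 4 divides $m$, we have $T_y(\phi)=T_y(\Pi_w\phi)$, and so $|T_y(\phi)|\le y^{-1/2}\|\Pi_w\phi\|_w$. Hence $T_y(p)=T_y(p_f)\{1+O(\eta)\}$.

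Because $T_w(p)/T_{w/2}(p)=2^{a_p}$, it follows that $a_p-a=O(\eta)$. Then $T_w(p)=u\,\nu(a_p)w^a$ gives $u-c=O(\eta)$. The average of $p$ over $[0,w]$ is $\theta_p-uw^a/(a_p+1)$, and it is within $\eta w^a$ of the average of $p_f$. This proves (i).

For (ii), rewrite (2.2) as

$$\log h(p)=\log w+\frac1{2a_p+1}\Big\{\log\frac{\theta_pQ}{2a_pk_{a_p}^2u^2}-\log(nw^{2a+1})\Big\}.\tag{A.4}$$

Subtract the same identity for $p_f$. The first term in braces is a smooth function of $(\theta_p,u,a_p)$ and contributes $O(\eta)$. The second contributes $2(a_p-a)\log(nw^{2a+1})/\{(2a+1)(2a_p+1)\}$. Finally, $\log(nw^{2a+1})=\{2\xi+o(1)\}\log n$. ‖

**Lemma 2**

Put $Z_w=\|\hat f_w-\Pi_wf\|_w$. Let $\mathcal G_0$ consist of the powers of two in $[t/m^8,m^4t]$, which lie in $\mathcal G$ for large $n$. The event $E$ on which the following hold has probability tending to one uniformly:

(a) $(1+5/m)\delta\le\tau\le(1+7/m)\delta$;

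(b) $Z_w\le(1+3/m)\delta$ for all $w\in\mathcal G$;

(c) $Z_w\le\ell^{-1/4}\delta$ for all $w\in\mathcal G_0$.

Proof:

The estimate $\tilde\theta$ has bias $O(n^{-a/2})$ and variance $O(n^{-1/2})$, which gives (a).

For (b), fix $w\in\mathcal G$. Let $\varphi$ be constant on each bin, zero outside $[0,w]$, and of unit norm. Its inner product with $\hat f_w-\Pi_wf$ is $n^{-1}\sum_i\{\varphi(x_i)-\mathrm E\varphi(x_i)\}$. The summands are bounded by $b=2(m/w)^{1/2}$ and have variance at most $v=\theta+O\{(\log n)^{-a}\}$. By Bernstein's inequality, their average exceeds $z$ with probability at most $\exp\{-nz^2/(2v+2bz/3)\}$.

Take $z=(1+1/m)\delta$. Since $nw\ge\log n$, we have $bz=o(1/m)$. The probability is therefore at most $\exp\{-(1+1/m)\ell\}$ for large $n$.

The unit sphere of these step functions has a $1/m$-net with at most $(3m)^m$ points. The norm $Z_w$ is at most $(1-1/m)^{-1}$ times the largest inner product over the net, and $(1+1/m)/(1-1/m)\le1+3/m$. Since $\mathcal G$ has at most $2\log n$ members, (b) fails with probability at most $2\exp\{m\log(3m)-\ell/m\}\to0$.

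For (c), the binomial variances give $\mathrm EZ_w^2\le2\theta m/n=m\delta^2/\ell$. By Markov's inequality, (c) fails with probability $O(m\ell^{-1/2}\log m)\to0$. ‖

**Lemma 3**

On $E$, every $p\in S(w)$ with $w\ge mt$ satisfies $|\log\{h(p)/h_f\}|\le\{1+o(1)\}R_n(f)$.

Proof:

Consider any sequence of densities, samples in $E$, and such curves. For fixed $U\ge1$, let $w_U$ be the power of two in $[Ut,2Ut)$. For large $n$ we have $w_U\in\mathcal G_0$ and $w_U\le mt$. By (a) and (c),

$$\|\Pi_{w_U}(f-p)\|_{w_U}\le\tau+Z_{w_U}\le\{1+o(1)\}\delta.\tag{A.5}$$

With $U=1$, (A.5) and (A.1) show that Lemma 1 applies at $w_1$ with $\eta=O(e_n)$. As $w_1/t\in[1,2)$, the numbers

$$\beta_0=\frac{\theta-\theta_p}{Ht^s},\qquad\beta_1=\frac{c_pt^{a_p-a}-c}{e_n},\qquad\beta_2=\frac{c(a_p-a)}{e_n}$$

are bounded. Pass to any subsequence along which they converge, and call the limit $\beta$. Then, uniformly on bounded intervals,

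$$\frac{(p_f-p)(tx)}{Ht^s}=\frac{\theta-\theta_p}{Ht^s}+\frac{c_pt^{a_p-a}x^{a_p}-cx^a}{e_n}\longrightarrow q_\beta(x).$$

Also $|(f-p_f)(tx)|\le Ht^sx^s$.

Let $v_n(x)=\{\Pi_{w_U}(f-p)\}(tx)/(Ht^s)$. Its bins have width at most $2U/m\to0$, and $q_\beta$ and $x^s$ are uniformly continuous on $[0,2U]$. Hence

$$|v_n(x)|\ge|q_\beta(x)|-x^s-o(1)\quad\text{uniformly on }[0,U].$$

By (A.5), $\int_0^Uv_n^2\le1+o(1)$. Letting first $n$ and then $U$ tend to infinity gives $I(\beta)\le1$, so $|\beta_2|\le\kappa$ by (A.2). Thus $|a_p-a|\le\{\kappa+o(1)\}e_n/|c|$, and Lemma 1(ii) completes the proof. ‖

**Theorem 1**

For all $a,\gamma,H,\varepsilon>0$,

$$\sup_{f\in\mathcal F(a,\gamma,H)}P_f\big\{|\log(\hat h/h_f)|>(1+\varepsilon)R_n(f)\big\}\to0.$$

Proof:

Work on $E$ with $n$ large, so that $p_f\in\mathcal P$. For $w\in\mathcal G$ with $w\le t/m^2$, (A.1), (a) and (b) give

$$\Delta_w(p_f)\le(1+3/m)\delta+\delta m^{-2s-1}\le\tau.$$

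Therefore

$$p_f\in S(t/m^2),\qquad\hat g\ge t/(2m^2).\tag{A.6}$$

If $\hat g\ge m^4t$, then $\hat p\in S(mt)$ and Lemma 3 gives the result.

Suppose that $\hat g<m^4t$. Then $w=\hat g/m^5$ lies in $[t/(2m^7),t/m]$, and so in $\mathcal G_0$. By the definition of $\tilde p$, (c) and (A.1),

$$\frac{\|\Pi_w(\tilde p-p_f)\|_w}{w^{a+1/2}}\le\frac{2\Delta_w(p_f)}{w^{a+1/2}}\le2e_n\big\{\ell^{-1/4}(2m^7)^{a+1/2}+m^{-\gamma}\big\}=o(e_n).$$

Lemma 1 yields $\log\{h(\tilde p)/h_f\}=o(R_n)$.

Next, $S(\hat g/m^3)$ contains a curve $p'$ with $|\log\{h(p')/h_f\}|\le\{1+o(1)\}R_n$. If $\hat g<mt$, take $p'=p_f$, by (A.6). If $\hat g\ge mt$, take any $p'\in S(\hat g)\subset S(\hat g/m^3)$, by Lemma 3. Step 3 of the selector now gives

$$\Big|\log\frac{\hat h}{h_f}\Big|\le\Big|\log\frac{h(p')}{h(\tilde p)}\Big|+\Big|\log\frac{h(\tilde p)}{h_f}\Big|\le\{1+o(1)\}R_n.\quad ‖$$

**Theorem 2**

Let $\mathcal A\subset(0,\infty)$ be finite or countable.

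(i) For $a\in\mathcal A$ and all $\gamma,H$, we have $\log(\hat h_{\mathcal A}/h_f)=O_p\{(\ell/n)^\xi\}$ uniformly over $\mathcal F(a,\gamma,H)$.

(ii) The conclusion of Theorem 1 holds for $\hat h_{\mathcal A}$ at every $a\notin\mathcal A$ outside a Lebesgue null set. That set is empty when $\mathcal A$ is finite.

(iii) Let $\mathcal A=\{2\}$, and restrict (3.2) to $w\le n^{-\rho}$ with $0<\rho<1/5$. Then (3.3) holds uniformly over $\mathcal F(2,\gamma,H)$ for all $\gamma,H$, and (ii) is unchanged.

Proof:

Work on $E$. Let $w$ be the power of two in $[t/m^6,2t/m^6)$. By (A.6), both $\hat p$ and $p_f$ belong to $S(w)$, so $\|\Pi_w(\hat p-p_f)\|_w\le2\tau$. Lemma 1(i) gives

$$a_{\hat p}-a=O(m^{6a+3}e_n)=o(1/\log n),\qquad\theta_{\hat p}-\theta=O(m^3t^ae_n)=o(n^{-\xi}).\tag{A.7}$$

If $a\in\mathcal A$, the pretest therefore chooses $\alpha=a$ for large $n$. For $w\in\mathcal G$ with $w\le t$,

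$$|\hat c(w)-c|\le\frac{Z_w+Hw^{s+1/2}}{\nu(a)w^{a+1/2}}\le\frac{2\tau}{\nu(a)w^{a+1/2}}.$$

So every such $w$ satisfies (3.2). If $w_*$ is the largest of them, then $\hat w\ge w_*$ and

$$|\hat c(\hat w)-c|\le\frac{6\tau}{\nu(a)w_*^{a+1/2}}=O(e_n).$$

With (A.7) and (2.2), this proves (i).

If $a\notin\mathcal A$, then $\hat h_{\mathcal A}=\hat h$ on $E$ for large $n$, unless $\min_{j\le m}|a-a_j|\le2/\log n$ for infinitely many $n$. This cannot happen when $\mathcal A$ is finite. In general, each value $m=2^k$ with $k\ge3$ occurs for finitely many $n$, all of which satisfy $\log n>\exp\{\exp(2^{k-1})\}$. The exponents affected at those $n$ have measure at most $2^{k+2}/\exp\{\exp(2^{k-1})\}$. This is summable in $k$, and the Borel–Cantelli lemma proves (ii).

In (iii), if $\rho(2\gamma+5)<1$, then $n^{-\rho}\ge t$ for large $n$ and the proof of (i) applies. Otherwise $n^{-\rho}\le t$ for large $n$, so on $E$ the window $\hat w$ is the largest power of two not exceeding $n^{-\rho}$. At that nonrandom window, $\hat c$ has bias $O(n^{-\rho\gamma})$ and variance $O(n^{5\rho-1})$. In this case both $\rho\gamma$ and $\xi$ are at least $(1-5\rho)/2$, so (3.3) follows from (A.7). ‖

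The lower bounds use the following reference densities. For $\alpha>0$, let $f_\alpha$ equal $p_\alpha(x)=1-x^\alpha$ on $[0,1/M]$. Let it equal $(1-M^{-\alpha})/2$ on an adjoining interval, whose length makes the total mass one, and zero beyond. This flat part has mass at least $1/2$. The density $f_\alpha$ belongs to $\mathcal F^\downarrow(\alpha,\gamma,H)$ for all $\gamma$ and $H$. Write $P_\alpha$ for the law of a sample from it. Whenever $f_\alpha$ is altered on $[0,1/M]$, we restore unit mass by multiplying the flat part by a constant.

**Theorem 3**

Let $\tilde h$ be any sequence of positive statistics. For Lebesgue almost every $(a,\gamma)\in(0,\infty)^2$, and for all $H>0$ and $\varepsilon\in(0,1)$,

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F^\downarrow(a,\gamma,H)}P_f\big\{|\log(\tilde h/h_f)|>(1-\varepsilon)R_n(f)\big\}=1.$$

Proof:

We first define the exceptional set. The map $(a,\gamma)\mapsto(a,\xi)$ is a diffeomorphism onto $(0,\infty)\times(0,1/2)$, so we may work with $(a,\xi)$. Put

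$$Y_\alpha=-\frac{\log|\log\{\tilde h/h(p_\alpha)\}|}{\log n}.$$

For $d\in(0,1)$ let

$$V_{n,d}=\big\{(\alpha,\xi):P_\alpha(|Y_\alpha-\xi|\le2\ell/\log n)\ge(\log n)^{-d}\big\}.$$

For each $\alpha$, the probability in this definition has integral over $\xi$ at most $4\ell/\log n$. The section of $V_{n,d}$ at $\alpha$ therefore has length at most $4\ell(\log n)^{d-1}$, which tends to zero.

For $b>0$, the shear $(a,\xi)\mapsto(a-b(\ell/n)^\xi,\xi)$ preserves area. Apply Fatou's lemma on bounded ranges of $a$. It shows that the pairs with

$$(a-b(\ell/n)^\xi,\ \xi)\in V_{n,d}\quad\text{for all large }n\tag{A.8}$$

form a null set. The exceptional set is the union of these sets over rational $b$ and $d$.

Now suppose that the conclusion fails at $(a,\gamma)$ for some $H$ and $\varepsilon$. Then there is $\pi>0$ such that, for all large $n$ and all $f\in\mathcal F^\downarrow(a,\gamma,H)$, the event

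$$G_f=\{|\log(\tilde h/h_f)|\le(1-\varepsilon)R_n(f)\}$$

has $P_f(G_f)\ge\pi$. We shall deduce (A.8).

Compute $\delta,t,e_n$ with $\theta=1$. Choose $\beta_2\in((1-\varepsilon)\kappa,\kappa)$ so that $\beta_2e_n=b(\ell/n)^\xi$ with $b$ rational. By (A.2), choose $\beta_0,\beta_1$ so that $I(\beta)<1$. Set

$$\alpha=a-\beta_2e_n,\qquad u=t^{\alpha-a},\qquad p(x)=1-\beta_0Ht^s-(u+\beta_1e_n)x^a.$$

Since $e_n\log n\to0$, we have $u\to1$. Thus, uniformly on bounded intervals,

$$q_n(x):=\frac{(p_\alpha-p)(tx)}{Ht^s}=\beta_0+\beta_1x^a+u\,\frac{x^a-x^\alpha}{e_n}\longrightarrow q_\beta(x).$$

For $x\ge1$ we have $0\le x^a-x^\alpha\le\beta_2e_nx^a\log x$. Hence there is a fixed $U$ such that $|q_n(x)|\le x^s$ for all $x\ge U$ and all large $n$.

On $[0,1/M]$, let $f(x)$ be the median of $p_\alpha(x)$, $p(x)-Hx^s$ and $p(x)+Hx^s$, and rescale the flat part of $f_\alpha$. Then (2.1) holds with $p_f=p$, and on this interval

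$$|f-f_\alpha|(tx)=Ht^s(|q_n(x)|-x^s)_+ .$$

This difference vanishes for $x\ge U$. All three functions decrease on $[0,Ut]$ for large $n$, and the flat part changes by a factor $1+O(t^{s+1})$. So $f\in\mathcal F^\downarrow(a,\gamma,H)$.

Lemma 1(ii), applied to the curve $p_\alpha$ at $w=t$, gives

$$|\log\{h(p_\alpha)/h_f\}|=\{\beta_2/\kappa+o(1)\}R_n(f).$$

Because $\beta_2/\kappa>1-\varepsilon$, on $G_f$ the quantity $|\log\{\tilde h/h(p_\alpha)\}|$ lies between two positive multiples of $(\ell/n)^\xi\log n$. Hence, for large $n$,

$$G_f\subset\{|Y_\alpha-\xi|\le2\ell/\log n\}.\tag{A.9}$$

It remains to change measure, as in the strong converse of Wolfowitz (1957). On the support of $f_\alpha$, the function $\psi=f/f_\alpha-1$ tends to zero uniformly. Also $\int\psi f_\alpha=0$ and

$$\int\psi^2f_\alpha=\{I(\beta)+o(1)\}\delta^2+O(t^{2s+2})=\{2I(\beta)+o(1)\}\ell/n .$$

Under $P_f$, the log likelihood ratio $\Lambda=\sum_i\log\{1+\psi(x_i)\}$ therefore has mean $\{I(\beta)+o(1)\}\ell$ and variance $O(\ell)$. Choose $I(\beta)<d'<d<1$ with $d$ rational. By Chebyshev's inequality,

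$$P_\alpha(G_f)\ge e^{-d'\ell}\{P_f(G_f)-P_f(\Lambda>d'\ell)\}\ge(\log n)^{-d'}\{\pi-o(1)\}.$$

The right side exceeds $(\log n)^{-d}$ for large $n$. Together with (A.9), this is (A.8). ‖

**Theorem 4**

Let $\tilde h$ be any sequence of positive statistics. There are at most countably many $a>0$ for which some $\gamma,H>0$ satisfy, for every $\varepsilon>0$,

$$\sup_{f\in\mathcal F^\downarrow(a,\gamma,H)}P_f\big\{|\log(\tilde h/h_f)|>\varepsilon n^{-\xi}\log n\big\}\to0.\tag{A.10}$$

Proof:

Suppose that there are uncountably many, and choose $\gamma,H$ for each. For some integer $N$, uncountably many of the triples $(a,\gamma,H)$ lie in $[1/N,N]^3$. All constants below depend only on $N$, $M$ and $K$.

Take two of these triples, $(a,\gamma,H)$ and $(a',\gamma',H')$, with $a\ne a'$. Label them so that $\xi'\le\xi$. For a small constant $b>0$, let $n$ be the largest integer with $|a-a'|\le bn^{-\xi'}$. We take $|a-a'|$ so small that $n$ is as large as needed. Then $|a-a'|\ge bn^{-\xi'}/2$.

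Put $y=n^{-1/(2s'+1)}$, so that $y^{\gamma'}=n^{-\xi'}$. Note that $z^{a-a'}$ is uniformly close to one for $z\in[y,1]$. Define $f_*$ by replacing $f_a$ on $[0,y]$ with the curve

$$p_*(x)=1-y^{a-a'}x^{a'}$$

and rescaling the flat part. The two pieces agree at $y$, so $f_*$ is nonincreasing. For $y\le x\le1/M$,

$$|f_*(x)-p_*(x)|=x^{a'}|x^{a-a'}-y^{a-a'}|\le2|a-a'|x^{a'}\log(x/y)\le\frac{2b}{\gamma'}x^{s'}.$$

Thus $f_*\in\mathcal F^\downarrow(a',\gamma',H')$ when $b\le1/(2N^2)$.

On $[0,y]$ we have $|f_*-f_a|\le N|a-a'|y^a$. Including the flat part, it follows that

$$\int(f_*-f_a)^2/f_a\le Cb^2y^{2s'+1}=Cb^2/n.$$

The left side bounds the Kullback–Leibler divergence. By Pinsker's inequality, we can fix $b$ so that the two laws of the sample are within $1/2$ in total variation.

Apply (A.4) with $w=y$ to $p_a$ and $p_*$. Both have $\theta_p=u=1$, and $\log(ny^{2a+1})=\{2\xi'+o(1)\}\log n$. Hence, for a constant $\varepsilon>0$,

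$$\Big|\log\frac{h(p_*)}{h(p_a)}\Big|=|a-a'|\left\{\frac{2\log(ny^{2a+1})}{(2a+1)(2a'+1)}+O(1)\right\}\ge3\varepsilon n^{-\xi'}\log n.$$

For this $\varepsilon$ there is an $n_0$ such that, for uncountably many of the triples, the supremum in (A.10) is at most $1/5$ whenever $n\ge n_0$. An uncountable set of exponents contains arbitrarily close pairs, so we may choose $a$ and $a'$ among these with $n\ge n_0$. The events

$$\{|\log(\tilde h/h(p_a))|\le\varepsilon n^{-\xi}\log n\}\quad\text{and}\quad\{|\log(\tilde h/h(p_*))|\le\varepsilon n^{-\xi'}\log n\}$$

are disjoint. They have probability at least $4/5$ under $f_a$ and $f_*$, respectively. The total variation distance is then at least $3/5$, a contradiction. ‖
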